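# The Complexity of Template Invariants with Integer and Boolean Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study abstract reachability in template linear constraint domains: is a given program point reachable according to the strongest inductive invariant of the domain? Gawlitza and Monniaux proved this problem $\Pi_2^p$-complete when the control flow graph is listed explicitly and the transitions are existential formulas of linear *real* arithmetic. We determine the complexity when integer variables, Boolean control variables, or both are admitted.

For explicit graphs, the problem remains $\Pi_2^p$-complete for linear *integer* and *mixed* arithmetic. This holds although the strongest invariant of an integer loop can have exponentially many digits, and deciding whether one of its bounds is finite is NEXPTIME-hard. We show that there is always an invariant of polynomial length that excludes the same program points.

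When the program points are the valuations of Boolean variables, the problem is coNEXPTIME-complete, as Gawlitza and Monniaux conjectured. We also classify every fixed template in this setting. Over the integers, the problem is always coNEXPTIME-complete. Over the reals, it is PSPACE-complete for a single direction, EXPTIME-complete for two opposite directions, and coNEXPTIME-complete for rank at least two.

## 1. Introduction

To prove that a program never reaches an error location, a static analyzer looks for an inductive invariant that is empty at that location. The search is confined to an abstract domain. If the analyzer fails, either the domain contains no suitable invariant or the search has missed it. This article is about the cost of ruling out the second possibility.

### 1.1. Template invariants

In a template linear constraint domain, a matrix $T$ is chosen in advance, and each program point receives a set $\{x \mid Tx\le d\}$. Intervals and octagons are examples. A least inductive invariant of this shape always exists. A program point is *abstractly reachable* if this invariant is nonempty there.

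Gawlitza and Monniaux [GM12], building on the max-strategy iteration of Gawlitza and Seidl [GS11], showed that abstract reachability is $\Pi_2^p$-complete for transitions in existential linear real arithmetic. Their upper bound guesses a strategy, obtains the least invariant from it by linear programming, and checks that it is inductive.

### 1.2. Two limits of the known theorem

#### 1.2.1. Integer variables

Treating integers as reals changes the answer. Consider this loop, taken from Karpenkov, Monniaux and Wendler [KMW16]:

```
x = 0;
while (true) { if (x != 4) x = x + 1; }
```

The bound $x\le4$ is inductive over $\mathbb Z$, whereas no finite upper bound is inductive over $\mathbb R$. As those authors point out, integer transitions also lack the concavity on which the optimality of strategy iteration depends.

For integer programs, the existence of a suitable invariant can be written as an $\exists^*\forall^*$ sentence of Presburger arithmetic. By a theorem of Haase [Haa14], this puts abstract reachability in coNEXPTIME. We know of no better general bound in the literature.

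#### 1.2.2. Boolean variables

A program with $p$ Boolean variables is naturally analyzed with one polyhedron for each of the $2^p$ valuations. Gawlitza and Monniaux observed that the resulting problem is PSPACE-hard and in coNEXPTIME, and conjectured that it is coNEXPTIME-complete [GM12, §9]. Monniaux and Schrammel proved EXPTIME-hardness and left the remaining gap open [MS14, §3.5].

### 1.3. Contributions

Our first contribution extends the $\Pi_2^p$-completeness theorem to integer and mixed integer-real programs. The least invariant cannot serve as the certificate here, because it may be exponentially long (Section 7.2). We prove instead that some *weaker* invariant of polynomial length is empty wherever the least one is (Theorem 5.2).

Our second contribution is a proof of the conjecture, together with the exact complexity for each fixed template. In the following table, abstract reachability is complete for the indicated class, for every fixed $T$ of the indicated kind (Section 7).

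| Variables | Template $T$ | Explicit graph | Boolean control variables |
|---|---|---|---|
| real | all rows in one direction | $\Pi_2^p$ | PSPACE |
| real | rank 1, both directions | $\Pi_2^p$ | EXPTIME |
| real | rank at least 2 | $\Pi_2^p$ | coNEXPTIME |
| integer or mixed | any | $\Pi_2^p$ | coNEXPTIME |

The three $\Pi_2^p$ entries for real variables are the theorem of [GM12]. The upper bounds in the last row also hold when $T$ is part of the input. In particular, the conjectured hardness already holds for interval analysis of two real variables, or for a single upper bound on one integer variable.

### 1.4. Other related work

Monniaux and Seidl [MS26] give a terminating max-policy iteration for integer equations. It is guaranteed to return the least solution under a concavity condition. Bordeaux et al. [BKNV11] show that bound propagation for linear constraints on bounded integer variables is NP-complete. Lahiri and Qadeer [LQ09] obtain $\Sigma_2^p$-completeness for templates with Boolean parameters, where the length of the certificate is not an issue. If no template is prescribed, the existence of a polyhedral invariant is undecidable [Mon26].

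Several of our tools have antecedents.

- Separating small bounds from large ones is reminiscent of Rackoff's argument for vector addition systems [Rac78].
- Our reductions from satisfiability use the idea of [GM12] of a bound that grows until it encodes a witness.
- Over the reals, we combine this idea with Cantor-set encodings, as in [SS95], and with a numerical form of dual-rail logic [Gol77].
- Over the integers, we combine it with the encoding by primes between consecutive cubes used in [Haa14].
- For rank one, we use repeated squaring of piecewise affine maps, following Lueker, Megiddo and Ramachandran [LMR90], and cycle acceleration, as in [LS07, ÉFLQ17].

## 2. Basics

### 2.1. Notations

We write $\overline{\mathbb R}=\mathbb R\cup\{-\infty,\infty\}$ and $\overline{\mathbb Q}=\mathbb Q\cup\{-\infty,\infty\}$, with $\sup\emptyset=-\infty$. Vectors are ordered componentwise, and $\|\cdot\|$ is the maximum norm. Numbers are written in binary, and *length* means encoding length. *Exponential* means $2^{\mathrm{poly}}$. Reductions are polynomial-time many-one reductions.

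### 2.2. Linear inequalities

We write $Az\lhd b$ for a finite system in which each row is strict or non-strict. In this subsection, $A$ is an integer matrix with $k$ columns whose entries have absolute value at most $a$, where $a\ge1$. We put $\Delta=k!\,a^k$, which bounds all minors of $A$. The next two lemmas are standard consequences of polyhedral theory [Sch86]. We include proofs to cover strict inequalities and real right-hand sides.

**Lemma 2.1 (Small Solutions).** *Let $b$ be a real vector with $\|b\|\le M$, where $M\ge1$, and let some of the variables be required to be integers. If $Az\lhd b$ has a solution, it has one of norm at most $(k+1)\Delta M$.*

*Proof.* Take a solution $z$, and intersect the polyhedron $\{z' \mid Az'\le b\}$ with a closed orthant containing $z$. The intersection is pointed. Hence $z=q+\sum_j\lambda_jr_j$, where $q$ is a convex combination of vertices, the $r_j$ generate at most $k$ extreme rays, and all $\lambda_j>0$. By Cramer's rule, $\|q\|\le\Delta M$, and the $r_j$ can be chosen integral with $\|r_j\|\le\Delta$.

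Replace each $\lambda_j$ by $\lambda_j-\lceil\lambda_j\rceil+1\in(0,1]$. This moves $z$ by an integer vector and gives the required norm. For each row $i$ we have $A_iq\le b_i$ and $A_ir_j\le0$, so the new point satisfies the row non-strictly. Both points satisfy it strictly exactly when one of these inequalities is strict. ∎

It will matter that this bound is *linear* in $M$.

**Lemma 2.2 (Elimination).** *There is a finite set $\Lambda$ of nonnegative integer vectors of norm at most $\Delta$, depending only on $A$, with the following property. For every real $b$, the system $Az\lhd b$ has a real solution if and only if every $\lambda\in\Lambda$ satisfies $\lambda^\top b\ge0$, with strict inequality whenever the support of $\lambda$ contains a strict row. The set $\Lambda$ can be enumerated in space polynomial in the length of $A$.*

*Proof.* By Motzkin's transposition theorem, the system is solvable if and only if all $\lambda$ in the pointed cone $\{\lambda\ge0\mid\lambda^\top A=0\}$ pass the stated test. Passing the test is preserved by nonnegative combinations, so one generator for each extreme ray suffices. The support of such a generator is a minimal linearly dependent set of rows. This set determines the generator up to scaling, and its entries can be taken to be minors of $A$ up to sign. We enumerate $\Lambda$ by running through the sets of rows. ∎

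### 2.3. Results used without proof

1. *Succinct 3SAT is NEXPTIME-complete* [PY86; Pap94, Ch. 20]. An instance is a circuit that maps each $j\in\{0,1\}^q$ to a clause of three literals over $X_0,\dots,X_{J-1}$, where $J=2^q$. The question is whether these clauses are simultaneously satisfiable.
2. *Alternating polynomial space equals EXPTIME* [CKS81].
3. *Integer feasibility* of a linear system of length $L$ with $k$ variables is decidable in time $k^{O(k)}\mathrm{poly}(L)$ [Kan87].
4. There is an integer $i_0\geq 1$ such that $(i^3,(i+1)^3)$ contains a prime for all $i\ge i_0$ [Ing37]. Primality is decidable in polynomial time [AKS04].

We also use polynomial-time linear programming and Savitch's theorem.

## 3. The Framework

### 3.1. Statements and control flow graphs

Every variable is declared either real or integer. A *state* is a valuation of the program variables $x=(x_1,\dots,x_n)$.

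A *statement* $s$ is built with $\wedge$ and $\vee$ from strict and non-strict linear inequalities with rational coefficients. Its variables are $x$, a copy $x'$, and auxiliary variables $y$. The state $x'$ is an *$s$-successor* of $x$ if $s(x,x',y)$ holds for some $y$. Choosing one operand of every disjunction gives a conjunction of inequalities, called a *path* of $s$. A statement is equivalent to the disjunction of its paths.

A *program* $(N,E,\mathsf{st})$ consists of a finite set $N$ of program points, a finite set $E$ of edges $(u,s,v)$ labeled with statements, and a start point. It is *real* or *integer* if all its variables, including the auxiliary ones, have that sort. *Mixed* programs may use both sorts.

### 3.2. Abstract semantics

A *template* is a matrix $T\in\mathbb Q^{m\times n}$ with $m\ge1$ and nonzero rows $T_1,\dots,T_m$. For $e\in\overline{\mathbb R}^m$, the *template set* $\gamma(e)$ consists of the states $x$ with $Tx\le e$.

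An *invariant* (always meant to be inductive) is a map $d:N\to\overline{\mathbb R}^m$ such that

- $d[\mathsf{st}]=(\infty,\dots,\infty)$, and
- for every edge $(u,s,v)$, all $s$-successors of states in $\gamma(d[u])$ lie in $\gamma(d[v])$.

Since $\gamma$ turns infima into intersections, there is a least invariant $d^*$. For real programs it is the abstract semantics of [GM12]. A point $v$ is *abstractly reachable* if $\gamma(d^*[v])\neq\emptyset$. In that case no entry of $d^*[v]$ is $-\infty$. Otherwise, by minimality, all of them are.

### 3.3. Boolean control variables

An *explicit* program is given by listing $N$ and $E$. A *succinct* program has $N=\{0,1\}^p$. It is given by its start point and a single statement $\tau$ with two further vectors $b,b'$ of $p$ variables each. Its edges are $(u,\tau[u/b,v/b'],v)$ for all $u,v\in N$. This is the model proposed in [GM12, §9].

A Boolean circuit can be expressed by a statement of polynomial length, in either sort. We introduce an auxiliary variable $g$ for each gate, require $g=0\vee g=1$, and list the truth table of the gate.

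Consequently, a program has a succinct description computable in polynomial time whenever

- its points have names of polynomial length,
- its edges are labeled from a list $s_1,\dots,s_r$ computable in polynomial time, and
- the presence of an edge $(u,s_j,v)$ is decidable in polynomial time.

Indeed, we take $\tau=\bigvee_j(E_j(b,b')\wedge s_j)$, where $E_j$ expresses the circuit testing for an edge labeled $s_j$. All succinct programs constructed below have this form.

## 4. Basic Observations

For the lower bounds, it is convenient to work with inequalities between numbers. Let $\mathbb D$ be $\mathbb R$ or $\mathbb Z$. A *bound system over $\mathbb D$* has unknowns ranging over $[0,\infty]$ and constraints of two kinds:

$$w\ \ge\ \sup\{k'\mid k,k'\in\mathbb D,\ k\le u,\ \varphi(k,k')\}, \qquad\qquad w\ \ge\ \min(u,u').$$

Here $u,u',w$ are unknowns, and $\varphi$ is a statement over $\mathbb D$. We call these *unary* and *minimum* constraints. Over $\mathbb R$, an inequality $w\ge\alpha u+\beta$ with $\alpha\ge0$ is a unary constraint, with $\varphi\equiv(k'=\alpha k+\beta)$.

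**Lemma 4.1 (Simulation).** *Fix a template $T$. Consider a bound system over $\mathbb D$, an unknown $w_0$ and an integer $c$. If there are minimum constraints, assume that $\mathbb D=\mathbb R$ and $\operatorname{rank}T\ge2$. In the program over $\mathbb D$ defined below, the point $\mathsf{bad}$ is abstractly unreachable if and only if the system has a solution with $w_0<c$.*

*Proof.* We first choose linear forms. If there are minimum constraints, let $\xi,\eta$ be two linearly independent rows of $T$ that enclose the smallest angle. Every row in the cone spanned by $\xi$ and $\eta$ is then a positive multiple of one of them. Otherwise let $\xi$ be any row. In both cases, rescale $\xi$ by a positive factor so that one coefficient is $\pm1$. Then $\xi$ takes every value of $\mathbb D$ on states.

We need two facts.

(i) A template set containing $\{\xi\le0\}$ equals $\{\xi\le a\}$ for some $a\in[0,\infty]$.

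(ii) A template set containing $\{\xi\le0,\eta\le0\}$ equals $\{\xi\le a,\eta\le a'\}$ for some $a,a'\in[0,\infty]$.

To see this, consider a row outside the cone spanned by $\xi$, respectively by $\xi$ and $\eta$. By Farkas' lemma, the row is positive on some rational vector of the cone $\{\xi\le0\}$, respectively $\{\xi\le0,\eta\le0\}$. It is therefore unbounded on the integer vectors of that cone, and its bound must be $\infty$. The remaining rows give the stated form.

The program has the points $\mathsf{st}$ and $\mathsf{bad}$, one point for each unknown, and one point $j$ for each minimum constraint. Writing $\xi,\eta$ for $\xi(x),\eta(x)$ and $\xi',\eta'$ for $\xi(x'),\eta(x')$, its edges are as follows.

| Origin | Edge | Statement |
|---|---|---|
| each unknown $w$ | $\mathsf{st}\to w$ | $\xi'\le0$ |
| unary constraint | $u\to w$ | $k=\xi\wedge\varphi(k,k')\wedge\xi'\le k'$ |
| minimum constraint $j$ | $u\to j$ | $\xi'\le\xi\wedge\eta'\le0$ |
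| | $u'\to j$ | $\xi'\le0\wedge\eta'\le\xi$ |
| | $j\to w$ | $\xi'\le\xi\wedge\xi'\le\eta$ |
| the question | $w_0\to\mathsf{bad}$ | $\xi\ge c$ |

Given a solution with $w_0<c$, assign $\{\xi\le w\}$ to the point $w$, assign $\{\xi\le u,\eta\le u'\}$ to the point $j$, and assign $\emptyset$ to $\mathsf{bad}$. Since the unknowns are nonnegative, this is an invariant.

Conversely, take an invariant that is empty at $\mathsf{bad}$. By (i), its set at each point $w$ is some $\{\xi\le a_w\}$ with $a_w\ge0$. Since $\xi$ takes every value of $\mathbb D$, the numbers $a_w$ satisfy the unary constraints, and $a_{w_0}<c$. The set at $j$ contains the successors of the state $0$ along $u\to j$, so it has the form in (ii). The map $(\xi,\eta)$ is onto $\mathbb R^2$. The three edges at $j$ therefore give $a\ge a_u$, $a'\ge a_{u'}$ and $a_w\ge\min(a,a')$. ∎

**Lemma 4.2 (Counter).** *Let $\psi(k)$ be a statement over $\mathbb Z$. Let $k_\psi$ be the least natural number at which $\psi$ fails, or $\infty$ if there is none. Then $k_\psi$ is the least solution in $[0,\infty]$ of the unary constraint*

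$$t\ \ge\ \sup\{k+1\mid k\in\mathbb Z,\ 0\le k\le t,\ \psi(k)\}.\tag{1}$$

*Proof.* The value $k_\psi$ satisfies (1). If $t$ is a finite solution, then $\psi(\lfloor t\rfloor)$ fails, since otherwise $t\ge\lfloor t\rfloor+1$. Hence $t\ge k_\psi$. ∎

## 5. Small Invariants

This section contains the main argument for mixed programs. We clear denominators in $T$ and in all inequalities. Let $\ell$ bound the length of $T$ and of each single statement.

### 5.1. Discarding large bounds

For a path $\sigma$ of a statement, a row index $i$, a vector $e\in(\mathbb R\cup\{\infty\})^m$ and $c\in\mathbb R\cup\{-\infty\}$, consider the system

$$Tx\le e\ \wedge\ \sigma(x,x',y)\ \wedge\ T_ix'>c.\tag{2}$$

Inequalities with an infinite bound are omitted. A map $d$ violates the condition for an edge $(u,s,v)$ exactly when one of the systems (2) with $\sigma$ a path of $s$, $e=d[u]$ and $c=d_i[v]$ is solvable. There is no system to consider if $d[u]$ has an entry $-\infty$ or if $d_i[v]=\infty$.

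Lemma 2.1 gives an integer $K=2^{\mathrm{poly}(\ell)}$, $K\ge2$, with the following property.

> **(S)** Let $M\ge2^\ell$ bound the absolute values of the finite numbers among $e_1,\dots,e_m,c$. If (2) is solvable, it has a solution in which all variables, and all entries of $Tx$ and $Tx'$, have absolute value at most $KM$.

**Lemma 5.1 (Gap).** *Let $M\ge2^\ell$ and $c\in[-M,M]\cup\{-\infty\}$. Suppose that each entry of $e$ lies in $[-M,M]$ or in $(KM,\infty]$. Obtain $\bar e$ from $e$ by replacing the entries of the second kind by $\infty$. If (2) is solvable for $\bar e$, then it has a solution for $e$ with $\|Tx'\|\le KM$.*

*Proof.* Apply (S) to the system for $\bar e$. The resulting solution has $\|Tx\|\le KM$, so it also satisfies the discarded inequalities. ∎

### 5.2. The small invariant theorem

**Theorem 5.2.** *Every mixed program has an invariant $d$ such that*

1. *$d[v]=(-\infty,\dots,-\infty)$ at every abstractly unreachable point $v$, and*
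2. *every finite entry of $d$ is a rational number of length polynomial in $|N|$ and $\ell$.*

*Proof.* We first bound the finite entries of $d^*$ from below. We then discard the large entries, and finally shorten the remaining ones.

*Step 1: at abstractly reachable points, all entries of $d^*$ are at least $-M_0$, where $M_0=2^\ell K^{(m+1)|N|}$.*

We grow a set $U$ of abstractly reachable points, starting from $\{\mathsf{st}\}$. We maintain that all entries of $d^*$ on $U$ are at least $-L$, where $L=2^\ell K^{(m+1)(|U|-1)}$.

Suppose that $U$ misses an abstractly reachable point. Then there is an edge $(u,s,v)$ with $u\in U$ and $v\notin U$ such that some state of $\gamma(d^*[u])$ has an $s$-successor. Otherwise, setting all entries outside $U$ to $-\infty$ would give an invariant smaller than $d^*$.

The vector $d^*[u]$ has $m$ entries. So one of the $m+1$ disjoint intervals
$$(K^jL,\,K^{j+1}L],\qquad 0\le j\le m,$$
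contains none of them. Apply Lemma 5.1 with $M=K^jL$, $e=d^*[u]$ and $c=-\infty$. It gives a successor $x'$ of a state in $\gamma(d^*[u])$ with $\|Tx'\|\le K^{m+1}L$. Since $d^*[v]\ge Tx'$, we may add $v$ to $U$. After fewer than $|N|$ additions, $U$ contains all abstractly reachable points.

*Step 2: there is an invariant $\bar d$ satisfying condition 1 whose finite entries lie in $[-M,M]$, for an integer $M$ of polynomial length.*

The map $d^*$ has $m|N|$ entries. Choose $j\in\{0,\dots,m|N|\}$ such that none of them lies in $(M,KM]$, where $M=K^jM_0$. Obtain $\bar d$ from $d^*$ by replacing all entries above $KM$ by $\infty$. By Step 1, the remaining finite entries lie in $[-M,M]$.

Suppose that $\bar d$ is not an invariant. Then some system (2) with $e=\bar d[u]$ and $c=\bar d_i[v]\neq\infty$ is solvable. The entry $c$ was not replaced, so $c=d^*_i[v]\in[-M,M]\cup\{-\infty\}$. By Lemma 5.1, the system is also solvable with $e=d^*[u]$. This contradicts the fact that $d^*$ is an invariant.

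*Step 3: the finite entries can be made short.*

Let $\bar\delta\in[-M,M]^D$ be the vector of finite entries of $\bar d$, so $D\le m|N|$. For $\delta\in[-M,M]^D$, let $d(\delta)$ have finite entries $\delta$ and the same infinite entries as $\bar d$.

By (S), in testing whether $d(\delta)$ is an invariant we may restrict the integer variables of each system (2) to $[-KM,KM]$. Substitute all such values. We obtain finitely many systems in real variables only, whose right-hand sides are affine in $\delta$. Apply Lemma 2.2 to each of them. This gives a finite family $\mathcal H$ of affine forms in $\delta$ such that

- all coefficients are integers of absolute value at most $2^{\mathrm{poly}(\ell)}M$, and
- for $\delta\in[-M,M]^D$, the signs of these forms determine whether $d(\delta)$ is an invariant.

Add the forms $\delta_j\pm M$ to $\mathcal H$. Let $C$ be the set of points at which every form has the same sign ($-$, $0$ or $+$) as at $\bar\delta$. Then $d(\delta)$ is an invariant for all $\delta\in C$, and $C$ is the relative interior of a polytope.

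Each vertex of this polytope is the unique solution of $D$ equations $h=0$ with $h\in\mathcal H$. Its length is thus polynomial in $D$, $\ell$ and $\log M$, regardless of the cardinality of $\mathcal H$. The barycenter of $\dim C+1$ affinely independent vertices lies in $C$ and has polynomial length. It gives the required invariant. ∎

For real programs, the same reasoning recovers a fact that also follows from strategy evaluation in [GM12].

**Lemma 5.3.** *For a real program, the finite entries of $d^*$ are rational, of length polynomial in $|N|$ and $\ell$.*

*Proof.* Carry out Step 3 with $d^*$ in place of $\bar d$. There are no integer variables to substitute, so no bounding box is needed, and the coefficients of $\mathcal H$ are bounded by $2^{\mathrm{poly}(\ell)}$. Let $\delta^*$ be the vector of finite entries of $d^*$. If its relatively open cell had positive dimension, it would contain $\delta^*+w$ and $\delta^*-w$ for some $w\ne0$. One of these is not above $\delta^*$, contradicting minimality. So $\delta^*$ is the unique solution of a system of equations from $\mathcal H$. ∎

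## 6. Templates of Rank One

In this section, programs are real and all rows of $T$ are multiples of one form $\xi$. Conjoin $z=\xi(x)\wedge z'=\xi(x')$ to every statement, and regard $x,x'$ as auxiliary variables. This preserves abstract reachability. We may therefore assume that $n=1$, and that the template is either $x\le h$ or $-l\le x\le h$.

### 6.1. Systems with unary right-hand sides

A *piecewise affine map* is a monotone map $f:\overline{\mathbb R}\to\overline{\mathbb R}$ with finitely many rational breakpoints. On each open interval delimited by these, it is rational affine or constantly $\pm\infty$. Its values at the breakpoints and at $\pm\infty$ lie in $\overline{\mathbb Q}$ and are listed separately. Continuity is not required.

**Lemma 6.1 (Unary Systems).** *Consider a system*
$$\beta_w\ge c_w,\qquad \beta_w\ge f_{uw}(\beta_u)\qquad(1\le u,w\le\nu)$$
*over $\overline{\mathbb R}$, with $c_w\in\overline{\mathbb Q}$ and piecewise affine maps $f_{uw}$. If $\nu$ and the length of the system are at most $2^a$, its least solution can be computed in work space polynomial in $a$.*

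*Proof.* Replacing $f_{ww}$ by $\max(f_{ww},\mathrm{id})$ does not change the solutions, so assume $f_{ww}\ge\mathrm{id}$. For a walk $\pi$ in the complete graph on $\{1,\dots,\nu\}$, let $f_\pi$ be the composition of the maps along $\pi$.

*Short walks.* Define
$$G^0_{uw}=f_{uw},\qquad G^{j+1}_{uw}=\max_v\,G^j_{vw}\circ G^j_{uv},\qquad G=G^a.$$
Monotone maps commute with finite maxima. So $G_{uw}$ is the maximum of $f_\pi$ over the walks from $u$ to $w$ of length $2^a$. By padding with loops, it also dominates $f_\pi$ for all shorter walks.

*Cycles.* Let $H_w(t)$ be the least $t'\ge t$ with $G_{ww}(t')\le t'$. It exists because the set of such $t'$ contains $\infty$ and is closed under infima. The map $H_w$ is monotone.

Let $A_w$ consist of $c_w$, $\infty$, the breakpoints of $G_{ww}$, and the fixed points of those affine pieces of $G_{ww}$ that are not the identity. Then
$$H_w(t)>t\quad\Longrightarrow\quad H_w(t)\in A_w.\tag{3}$$
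Indeed, suppose that $H_w(t)>t$ is finite and not a breakpoint. It is a fixed point of $G_{ww}$, because $G_{ww}\ge\mathrm{id}$, while the points just to its left are not.

Form a graph on the pairs $(w,t)$ with $t\in A_w$. It has an arc from $(u,t)$ to $(w,t')$ when $t'\le H_w(G_{uw}(t))$. Let $\mathcal R$ be the set of pairs reachable from the pairs $(w,c_w)$. We claim that the least solution is
$$\beta_w=\max\{G_{uw}(t)\mid(u,t)\in\mathcal R\}.$$

*Correctness.* Every solution $\beta'$ satisfies $G_{uw}(\beta'_u)\le\beta'_w$ and $H_w(\beta'_w)=\beta'_w$. By induction along arcs, $t\le\beta'_u$ for all $(u,t)\in\mathcal R$. Hence $\beta\le\beta'$.

To see that $\beta$ is a solution, we prove that $f_\pi(t)\le\beta_w$ for every $(u,t)\in\mathcal R$ and every walk $\pi$ from $u$ to $w$. We use induction on the length of $\pi$. The claim is clear for length at most $\nu$. Otherwise write $\pi=\pi_1\pi_2\pi_3$, where $\pi_2$ is a nonempty closed walk at some $v$, and $\pi_1\pi_2$ has length at most $\nu$. Put $t_1=f_{\pi_1}(t)$ and $t_2=f_{\pi_2}(t_1)$.

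- If $t_2\le t_1$, then $f_\pi(t)\le f_{\pi_1\pi_3}(t)$, and the induction hypothesis applies.
- If $t_2>t_1$, then $t^*=H_v(t_1)>t_1$, so $t^*\in A_v$ by (3). Since $t^*\le H_v(G_{uv}(t))$, we have $(v,t^*)\in\mathcal R$. Moreover $t_2\le G_{vv}(t^*)\le t^*$. Thus $f_\pi(t)\le f_{\pi_3}(t^*)$, and the induction hypothesis applies.

Each $\beta_u$ is itself such a value $f_\pi(t)$. Extending the walk by one edge gives $f_{uw}(\beta_u)\le\beta_w$. Also $\beta_w\ge G_{ww}(c_w)\ge c_w$.

*Space.* Suppose that each map $G^j_{uw}$ has at most $\kappa$ breakpoints. A composition $g\circ f$ of two of them has at most $2\kappa$. This is because, by monotonicity, each breakpoint of $g$ has at most one preimage inside the strictly increasing pieces of $f$. To form the maximum of $\nu$ compositions, we merge their breakpoints and add the pairwise crossings in each interval. This gives at most $(2\kappa\nu+1)\nu^2\le2\nu^3(\kappa+1)$ intervals.

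We keep fractions unreduced. Every new number arises from a bounded number of old ones by a bounded number of arithmetic operations. So the lengths of numbers grow by at most a constant factor per round. All descriptions therefore have length $2^{O(a^2)}$.

Addition, multiplication, comparison and sorting need only logarithmic space. Hence each round is a logarithmic-space transduction. So is the construction of the graph, since (3) lets us evaluate $H_w$ by searching $A_w$. We compose these $a+O(1)$ transductions by recomputing bits on demand, and decide membership in $\mathcal R$ by Savitch's theorem. The total space is polynomial in $a$. ∎

### 6.2. Upper bounds and intervals

**Lemma 6.2 (One Direction).** *For succinct real programs and the template $x\le h$, abstract reachability is in PSPACE.*

*Proof.* For the edge $(u,s,v)$, put
$$f_{uv}(t)=\sup\{x'\mid x\le t,\ s(x,x',y)\}.$$
The invariants are the solutions of the unary system with these maps, $c_{\mathsf{st}}=\infty$, and $c_v=-\infty$ elsewhere. By Lemma 6.1, it suffices to generate this system in polynomial space.

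For real $t,c$, we have $c<f_{uv}(t)$ exactly when $x\le t\wedge\sigma\wedge x'>c$ is solvable for some path $\sigma$ of $s$. By Lemma 2.2, this depends only on the position of $(t,c)$ relative to a family of lines that can be enumerated in polynomial space.

Take as breakpoints the abscissas of the vertical lines and of all pairwise crossings. On each resulting open interval, the remaining lines do not cross. So $f_{uv}$ follows one of them there or is constantly $\pm\infty$. We identify the piece by evaluating $f_{uv}$ at two points. Each evaluation, including those at breakpoints and at $\pm\infty$, amounts to enumerating paths and solving linear programs of polynomial length. ∎

**Lemma 6.3 (Two Directions).** *For succinct real programs and the template $-l\le x\le h$, abstract reachability is in EXPTIME.*

*Proof.* For $U\subseteq N$ containing $\mathsf{st}$, let $d^U$ be the least invariant of the program restricted to $U$. We maintain such a set $U$, together with a rational point $\theta_u\in\gamma(d^U[u])$ for each $u\in U$. Initially $U=\{\mathsf{st}\}$ and $\theta_{\mathsf{st}}=0$.

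An interval $[-l_u,h_u]$ containing $\theta_u$ is the union of $[-l_u,\theta_u]$ and $[\theta_u,h_u]$. Each half depends on one unknown. The condition for an edge $(u,s,v)$ thus splits into four unary constraints, given by the maps
$$t\mapsto\sup\{\pm x'\mid\theta_u\le x\le t,\ s\},\qquad t\mapsto\sup\{\pm x'\mid -t\le x\le\theta_u,\ s\}.$$
Add the constraints $h_u\ge\theta_u$, $l_u\ge-\theta_u$ and $l_{\mathsf{st}},h_{\mathsf{st}}\ge\infty$. The solutions are exactly the invariants of the restricted program that contain all the $\theta_u$. Hence the least solution is $d^U$. If the $\theta_u$ have exponential length, we can construct the system as in Lemma 6.2 and solve it by Lemma 6.1, in exponential time.

Next we test, by linear programming, whether a state of some $\gamma(d^U[u])$ has a successor along an edge leaving $U$. If not, then $d^U$ extended by $-\infty$ is the least invariant of the whole program, and $U$ is the set of abstractly reachable points. Otherwise we add the target $v$ to $U$ and let $\theta_v$ be such a successor. Enlarging $U$ can only enlarge $d^U$ on the old points, so all the $\theta_u$, including $\theta_v$, lie in the new least invariant.

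There are at most $|N|$ rounds, and lengths do not accumulate over them. Indeed, after reduction to lowest terms, $d^U$ obeys the bound of Lemma 5.3, and $\theta_v$ is computed from $d^U$ and $s$ alone. ∎

## 7. Complexity

We now prove the entries of the table in Section 1.3. We begin with the lower bounds, then show why the least invariant is unsuitable as a certificate over the integers, and end with the upper bounds.

### 7.1. Lower bounds on the complexity

**Theorem 7.1.** *For every fixed template of rank at least two, abstract reachability for succinct real programs is coNEXPTIME-hard.*

*Proof.* We reduce Succinct 3SAT to abstract unreachability. A real number $t$ will encode an assignment through the signs of the sequence
$$z_0=t-6,\qquad z_{i+1}=3|z_i|-6.\tag{4}$$
The numbers $z_i$ are not monotone in $t$. We therefore compute $3^it+z_i$ and $3^it-z_i$, which are.

*The bound system.* Its unknowns are

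- $t$, and $P_i,Q_i,R_i$ for $0\le i<J$;
- $L_{\lambda,h}$ for each literal $\lambda\in\{X_i,\neg X_i\}$ and $0\le h\le i$;
- $C_j$ for each clause index $j$.

For all indices in these ranges, we impose
$$\begin{aligned}
&P_0\ge2t-6, && Q_0\ge6,\\
&P_{i+1}\ge3P_i-6, && P_{i+1}\ge3Q_i-6,\\
&R_i\ge\min(P_i,Q_i), && Q_{i+1}\ge3R_i+6,\\
&L_{X_i,i}\ge Q_i+1, && L_{\neg X_i,i}\ge P_i+1,\\
&L_{\lambda,h-1}\ge L_{\lambda,h}/3.
\end{aligned}$$
If the $j$-th clause is $\lambda_1\vee\lambda_2\vee\lambda_3$, we also impose $C_j\ge\min(L_{\lambda_1,0},L_{\lambda_2,0})$ and
$$t\ge\min(C_j,L_{\lambda_3,0}).\tag{5}$$

*Exact values.* Without (5), the system is acyclic. For a real number $t$, define the *exact value* of each other unknown recursively as the maximum of its right-hand sides, disregarding nonnegativity. By induction on $i$, the exact values are
$$P_i=3^it+z_i,\qquad Q_i=3^it-z_i.$$
For the induction step, note that $\max(P_i,Q_i)=3^it+|z_i|$ and $\min(P_i,Q_i)=3^it-|z_i|$. It follows that
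$$L_{X_i,0}=t+3^{-i}(1-z_i),\qquad L_{\neg X_i,0}=t+3^{-i}(1+z_i).$$
Thus the exact values satisfy all constraints (5) if and only if

> $(*)$ every clause contains a literal $X_i$ with $z_i\ge1$, or a literal $\neg X_i$ with $z_i\le-1$.

*From a solution to an assignment.* Take a solution with $t$ finite. By monotonicity, it dominates the exact values for this $t$. The exact values therefore satisfy (5), and $(*)$ holds. Setting $X_i$ true exactly when $z_i>0$ satisfies all clauses.

*From an assignment to a solution.* Take a satisfying assignment. Put $z_J=0$. For $i=J-1,\dots,0$, put
$$z_i=\pm(z_{i+1}+6)/3,$$
with the plus sign exactly when $X_i$ is true. Inductively, $1\le|z_i|\le3$ for $i<J$. The number $t=z_0+6\in[3,9]$ generates this sequence through (4), and $(*)$ holds. The exact values are nonnegative, since $P_i\ge0$ and $Q_i\ge6$ hold for $i=0$ and are preserved by the recurrence. They form a solution with $t<10$.

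Hence the clauses are satisfiable if and only if the system has a solution with $t<10$. Apply Lemma 4.1. The resulting program uses a fixed finite list of statements. Its points have names of length $O(q)$, and its edges can be recognized in polynomial time using the input circuit. By Section 3.3, a succinct description is computable in polynomial time. ∎

**Theorem 7.2.** *For every fixed template, abstract reachability for integer programs is $\Pi_2^p$-hard in the explicit case and coNEXPTIME-hard in the succinct case.*

*Proof.* The explicit case is the counter reduction of [GM12]. Given a sentence $\forall a\in\{0,1\}^q\,\exists a'\,\Phi(a,a')$, let $\psi(k)$ say that $k$ has a $q$-bit expansion $a$ such that $\Phi(a,a')$ holds for some $a'$. The sentence is false exactly when $k_\psi<2^q$. Lemmas 4.2 and 4.1 complete the reduction.

For the succinct case, take an instance of Succinct 3SAT. For $0\le i<J$, let $\mathcal P_i$ be the set of primes between $(i+i_0)^3$ and $(i+i_0+1)^3$. These sets are nonempty and disjoint, and their elements are below $B=(J+i_0)^3$. Let $\psi(k)$ say:

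> There is a clause such that, for each of its positive literals $X_i$, some prime in $\mathcal P_i$ does not divide $k$, and for each of its negative literals $\neg X_i$, some prime in $\mathcal P_i$ divides $k$.

This is an integer statement of polynomial length. The clause index and the three primes are guessed bit by bit and checked by a circuit. If $\pi=\sum_h2^ha_h$ is one of these primes, the remainder $\rho$ of $k$ modulo $\pi$ is defined by
$$k=\rho+\sum_h2^hw_h\ \wedge\ 0\le\rho<\pi\ \wedge\ \bigwedge_h\big((a_h=0\wedge w_h=0)\vee(a_h=1\wedge w_h=w)\big).$$

Suppose that $\psi(k)$ fails. Choose one prime $\pi_i\in\mathcal P_i$ for each $i$, and set $X_i$ true exactly when $\pi_i$ divides $k$. This assignment falsifies no clause. Conversely, given a satisfying assignment, let $k$ be the product of all primes in the sets $\mathcal P_i$ with $X_i$ true. Then $\psi(k)$ fails, and $k\le B!<2^{B^2}$. Therefore
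$$k_\psi<2^{B^2}\ \text{ if the clauses are satisfiable,}\qquad k_\psi=\infty\ \text{ otherwise.}\tag{6}$$

The threshold $2^{B^2}$ is too long to write down, so we divide by it in stages. To constraint (1), add unknowns $h_1,\dots,h_{B^2}$, and write $h_0=t$. Link $h_i$ to $h_{i+1}$ by the unary constraint with $\varphi\equiv(2k'\le k)$. In the least solution, $h_{B^2}=0$ in the first case of (6), and $h_{B^2}=\infty$ in the second. Apply Lemma 4.1 to the question whether $h_{B^2}<1$. Since $\log B=O(q)$, Section 3.3 again provides a succinct description. ∎

**Theorem 7.3.** *For every fixed template, abstract reachability for succinct real programs is PSPACE-hard. It is EXPTIME-hard if the template has two rows of opposite directions.*

*Proof.* The first claim was observed in [GM12]: label the configuration graph of a polynomial-space machine with the statement *true*.

For the second, let $\xi$ be one of the two rows. Take an alternating polynomial-space machine in which each nonfinal configuration $c$ has two successors $c_1,c_2$. Besides $\mathsf{st}$, use a point for each configuration and an extra point $\hat c$ for each universal one. Add the following edges.

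- If $c$ is final and accepting, add $\mathsf{st}\to c$ labeled *true*.
- If $c$ is existential, add $c_1\to c$ and $c_2\to c$ labeled *true*.
- If $c$ is universal, add $c_1\to\hat c$ labeled $\xi(x')=-1$, add $c_2\to\hat c$ labeled $\xi(x')=1$, and add $\hat c\to c$ labeled $\xi(x)=0$.

The hyperplanes $\{\xi=-1\}$ and $\{\xi=1\}$ are template sets, and every template set containing both contains $\{\xi=0\}$. So the edge $\hat c\to c$ is enabled in the least invariant exactly when both $c_1$ and $c_2$ are abstractly reachable. The abstractly reachable configurations are thus the least set closed under the rules of alternating acceptance. We ask whether the initial configuration is among them. ∎

In all these reductions, the edges leaving $\mathsf{st}$ ignore $x$. The lower bounds therefore also hold when execution starts from a single state, as in [MS14].

### 7.2. An example with an exponentially long least invariant

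**Proposition 7.4.** *Consider explicit integer programs with two program points, one program variable and the template $x\le h$.*

1. *There are such programs of length polynomial in $q$ whose least invariant has a finite bound with at least $2^q$ binary digits.*
2. *Deciding whether the least invariant has a finite bound at the non-start point is NEXPTIME-hard.*

*Proof.* Take $\psi$ from the succinct case of Theorem 7.2. Use an edge $\mathsf{st}\to v$ labeled $x'=0$, and a loop at $v$ labeled $x\ge0\wedge\psi(x)\wedge x'=x+1$. By Lemma 4.2, $d^*[v]=k_\psi$. The second claim follows from (6).

For the first claim, use the clauses $\neg X_0,X_1,\dots,X_{J-1}$, with each literal repeated three times. Then $k_\psi$ is finite. It is nonzero, because no prime of $\mathcal P_0$ divides it. It is divisible by at least $J-1$ distinct primes. Hence $k_\psi\ge2^{J-1}$. ∎

Thus Lemma 5.3 fails over the integers, and Theorem 5.2 cannot avoid replacing some finite bounds by $\infty$.

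### 7.3. Upper bounds on the complexity

**Theorem 7.5.** *Abstract reachability for explicit mixed programs is in $\Pi_2^p$, even if the template is part of the input. For integer programs and for mixed programs, it is $\Pi_2^p$-complete for every fixed template.*

*Proof.* To certify that $v$ is abstractly unreachable, guess a map $d$ of polynomial length with all entries $\infty$ at $\mathsf{st}$ and all entries $-\infty$ at $v$, and check that it is an invariant. By Theorem 5.2, a correct guess exists exactly when $v$ is abstractly unreachable.

Failure of the check is in NP. One guesses an edge, a path, a row, and values for the integer variables of (2), which have polynomial length by (S). Linear programming decides the remaining real system. So abstract unreachability is in $\Sigma_2^p$. Hardness is Theorem 7.2. ∎

The same upper bound applies to the question whether $d^*_i[v]>c$ for a given rational $c$: add an edge labeled $T_ix>c$ from $v$ to a new point. Thus comparing an optimal bound with a given number stays at the second level of the polynomial hierarchy, although deciding its finiteness is NEXPTIME-hard.

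**Theorem 7.6.** *Abstract reachability for succinct mixed programs is in coNEXPTIME, even if the template is part of the input. For succinct programs and a fixed template $T$, it is*

1. *coNEXPTIME-complete for integer programs and for mixed programs;*
2. *coNEXPTIME-complete for real programs, if $\operatorname{rank}T\ge2$;*
3. *EXPTIME-complete for real programs, if $\operatorname{rank}T=1$ and two rows have opposite directions;*
4. *PSPACE-complete for real programs, if all rows are positive multiples of one row.*

*Proof.* Now $|N|=2^p$, while $\ell$ is polynomial in the input length. The certificate from Theorem 5.2 thus has exponential length. We show that it can be checked in deterministic exponential time.

There are exponentially many systems (2) to consider. Each has polynomially many variables and rows, and only its right-hand side is long. Move the integer variables to the right-hand side and eliminate the real variables by Lemma 2.2. This leaves exponentially many inequalities in polynomially many integer variables. Clear denominators, and replace each strict inequality $e<c$ by $e\le c-1$. Kannan's algorithm decides the resulting system in exponential time.

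Abstract unreachability is therefore in NEXPTIME. Items 1 and 2 follow from Theorems 7.2 and 7.1. Items 3 and 4 follow from Theorem 7.3 and Lemmas 6.3 and 6.2. ∎

In particular, the conjecture of [GM12, §9] holds.

## 8. Conclusion and Further Research Directions

For explicit control flow graphs, exact integer arithmetic does not raise the complexity of proving a point unreachable with a linear template. It does make the least invariant much harder to compute. With Boolean control variables, the general problem is coNEXPTIME-complete, and over the reals the templates of rank one give the smaller classes PSPACE and EXPTIME.

Our upper bounds for mixed programs guess the invariant, and we make no claim about practical performance. The proof of Theorem 5.2 does suggest a form of widening that preserves unreachability: discard a bound once a sufficiently large gap separates it from the retained ones. It would be interesting to turn this into an efficient iteration scheme driven by an SMT solver.
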